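# NO SHORTCUT TO THE CLASSIFIER OF SGD: PSPACE-HARDNESS ON BADLY SCALED SEPARABLE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diagonal preconditioning can make training insensitive to the scales of the features, but it changes the model that is learned. Many optimizers, among them the dimension-reduced method DRAG, aim to keep this speed and still learn what SGD learns. We prove that no polynomial-time optimizer always reproduces the predictions of SGD unless P = PSPACE. This holds already for linear classification with a smooth convex loss, separable data and zero initialization.

From any quantified Boolean formula we build a dataset and a test point. Gradient descent, reshuffled SGD, momentum SGD and DRAG, all without weight decay, label the test point by the truth value of the formula. They do so at convergence for the squared hinge loss, and after a prescribed, exponentially large number of epochs for a class of losses that includes the logistic loss. The feature scales differ by exponential factors. Once they are normalized, gradient descent separates the data in polynomially many steps.

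It follows that no polynomial-time computable regularizer, even a nonconvex and data-dependent one, always describes these predictions unless PSPACE = P^NP. Finally, for the squared hinge loss with sample-dependent margins and condition number $\kappa$, the Strong Exponential Time Hypothesis excludes computing the limit of gradient descent to high precision in time $\kappa^{1-\gamma}$ times a polynomial, for every $\gamma>0$.

## 1 INTRODUCTION

When many models fit the training data, the optimizer decides which one is learned. SGD often makes a good choice, but it is slow when the features have very different scales. Adaptive methods such as Adam (Kingma & Ba, 2014) rescale the coordinates. They often train faster, and they can select models that generalize worse (Wilson et al., 2017).

Much work has tried to obtain both advantages. DRAG (Anonymous) makes the plan explicit. It uses Adam's diagonal matrix only to choose the stepsizes along a few directions, so its iterates remain in the span of the gradients. Its authors argue from this property that it reaches the max-margin classifier associated with SGD.

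The plan rests on a belief that also underlies the study of implicit bias: the classifier of SGD has a description that does not refer to the training path, so a faster path can lead to it. For least squares this is true, and the description is minimum norm. It is also true for the limiting direction of logistic regression (Soudry et al., 2018).

We show that the belief fails just outside these two cases. The bad scaling that a diagonal preconditioner removes can carry out an arbitrary polynomial-space computation, whose result is stored in the learned classifier. Our contributions are the following.

- We prove that predicting the label that gradient descent gives to a test point is PSPACE-complete on separable data. For the squared hinge loss this holds at convergence. For the logistic loss it holds when the number of steps is given in binary. The same hard instances work for reshuffled SGD, momentum SGD and DRAG with any number of directions.
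- We deduce, under standard complexity assumptions, that these predictions cannot always be obtained from a fast optimizer, from an efficiently computable regularizer, or from efficiently checkable optimality conditions.
- For the squared hinge loss with sample-dependent margins, we prove a tight bound under the Strong Exponential Time Hypothesis (SETH). No algorithm computes the limit of gradient descent to high precision with a better exponent of the condition number than gradient descent itself.

These are worst-case results, and they use exponentially different feature scales. They apply to algorithms that read the entire dataset and involve no oracle model.

## 2 RELATED WORK

Gunasekar et al. (2018) and Vaswani et al. (2020) study how the selected linear model depends on the optimizer. Wang et al. (2024) show that momentum SGD shares the limiting behavior of SGD at small learning rates. Singh (2026) observes that a flow with a scalar preconditioner follows the path of gradient flow. Our Lemma 5 is a quantitative statement of the same kind.

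Several works show that implicit bias need not be regularization. Razin & Cohen (2020) exclude norms in matrix factorization. Dauber et al. (2020) treat stochastic convex optimization, and Vardi & Shamir (2021) treat a single ReLU neuron. These results concern regularizers fixed before the sample is seen. A data-dependent regularizer always exists, namely the distance to the output of SGD. Excluding useful data-dependent regularizers therefore requires a further restriction, and we use efficient computability.

The closest work is that of Chatziafratis et al. (2019). They prove that online gradient descent on a soft-margin SVM can simulate polynomial-space computation. Their simulation is driven by a prescribed order of the examples and by the jumps of the nonsmooth hinge update. Neither is available here. Our loss is smooth, the order within an epoch is arbitrary, and the computation is performed by a convex gradient flow, which never increases the distance between two trajectories. Our result also covers the minimizer reached at convergence.

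Predicting a particular algorithm can be harder than solving its problem, as is known for the simplex method (Disser & Skutella, 2015; Fearnley & Savani, 2015). Kawamura (2010) proved PSPACE-completeness for general Lipschitz differential equations. We borrow his idea of a feed-forward computation on exponentially decreasing scales. Our registers are the play operators of hysteresis theory (Krasnosel'skii & Pokrovskii, 1989), and our counter iterates the tent map, as in Telgarsky (2016). The new step is to evaluate a quantified formula with polynomially many mutually consistent linear inequalities, and to make the gradient flow of an ordinary classification loss follow them.

## 3 METHOD

We absorb each label into its feature vector, so that training means minimizing

$$f(x)=\sum_{j=1}^m \ell(\langle a_j,x\rangle),\qquad x\in\mathbb R^n. \tag{1}$$

The number $\langle a_j,x\rangle$ is the margin of sample $j$. A test point $q$ receives the label $\operatorname{sign}\langle q,x\rangle$. We first encode a formula in a machine made of linear inequalities, and then turn each inequality into one sample.

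### 3.1 Details of the construction

The machine has an input $c$ that increases from $0$. A *register* has an initial value and finitely many lower and upper bounds, each affine in $c$ and the earlier registers. It stays constant unless a bound pushes it. If its bounds never cross, the register is a piecewise linear function of $c$, with Lipschitz constant at most the largest one among its bounds. A *signal* is an affine function of $c$ and the registers.

**Algorithm 1** Machine for $\Phi=Q_{k-1}b_{k-1}\cdots Q_0b_0\ \varphi(b_0,\dots,b_{k-1})$, where $Q_l\in\{\forall,\exists\}$

1. **Ramp.** Create a register $\pi\ge 2^k(c-1)$. Put $r=\tau_k=2^kc-\pi$.
2. **Folding.** For $l=k,\dots,1$, create registers $\pi_l$ and $\tau_{l-1}$ with
$$\tau_l-2^{l-1}\le\pi_l\le\tau_l,\qquad |\tau_l-2\pi_l|\le\tau_{l-1}\le\min\{\tau_l,\,2^l-\tau_l\}.$$
3. **Digits.** For $l=0,\dots,k-1$, create $\pi'_l$ with $\tau_l-1\le\pi'_l\le\tau_l$. Put $b_l=1-\tau_l+\pi_l'$.
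4. **Gates.** NOT $\alpha$ is the signal $1-\alpha$. The AND of $\alpha,\alpha'$ is a register $y$ with $\max\{0,\alpha+\alpha'-1\}\le y\le\min\{\alpha,\alpha'\}$. OR is built from these. Construct $Y_0=\varphi(b_0,\dots,b_{k-1})$.
5. **Memory.** For $l=0,\dots,k-1$, create $w_l$ with $|w_l-Y_l|\le 2^i(2^l-\tau_l)$, where $w_l$ is the $i$-th register created. Let $Y_{l+1}$ be the AND of $w_l,Y_l$ if $Q_l=\forall$, and their OR otherwise.
6. **Output.** Create a last register with both bounds equal to $Y_k$.

The registers $\pi,\pi_l,\pi_l',w_l$ start at $0$. The other initial values are forced by the bounds.

Let $N$ be the number of registers and let $y^\circ\in\{0,1\}$ be the initial value of the last one. Subtract from each register its initial value, and call the resulting functions $\bar\xi_1(c),\dots,\bar\xi_N(c)$. Add the bounds

$$|\xi_i|\le 2^{2N+1}c. \tag{2}$$

Write every bound as $G_j(c,\xi)\ge0$. It belongs to a register $i(j)$, whose coefficient in $G_j$ is $\sigma_j=1$ for a lower bound and $\sigma_j=-1$ for an upper bound. No later register occurs in $G_j$.

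We now define the data. Let $\Lambda=2^{C_0N}$ for a large absolute integer $C_0$, and put

$$\delta=\Lambda^{-2N-2},\quad s_i=\Lambda^{2i}\delta,\quad M_i=\delta^{-8(N-i)},\quad M_z=\delta^{-8N},\quad M_c=\delta^{-8(N+1)}.$$

Write the weights as

$$x=\big(\sqrt{M_c}\,c,\ \sqrt{M_z}\,z,\ \sqrt{M_1}\,\xi_1,\dots,\sqrt{M_N}\,\xi_N\big).$$

Let $\hat G_j(c,z,\xi)$ be $G_j$ with its constant term multiplied by $z$. The training samples are the vectors whose margins are the linear forms

$$u_c=c/\Lambda^2,\qquad u_z=z+c/\delta^2,\qquad u_j=\delta^{-2}\big(\hat G_j(c,z,\xi)+s_{i(j)}z\big). \tag{3}$$

The test point is defined by $\langle q,x\rangle=16\xi_N+(16y^\circ-8)z$. Appendix C appends one tiny feature and multiplies all vectors by a common factor.

### 3.2 Benefits of our construction

**Compatible samples.** All bounds hold simultaneously along the run of the machine, and (3) adds a small slack. Once the computation has started, a sample exerts a significant force only when its register has to move. This is why the shape of the loss hardly matters.

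**One-way interaction.** A sample acts on every weight that occurs in it. The feature scales act as masses $M_i$, so almost all the resulting motion goes to the latest register.

**Memory without instability.** A register strictly between its bounds lies in an almost flat direction of the loss. It can hold a bit there while the earlier registers oscillate exponentially many times.

## 4 COMPLEXITY ANALYSIS IN CONVEX CLASSIFICATION

**Assumption 1.** *The loss $\ell\ge0$ is convex and differentiable, and $\ell(u)\to0$ as $u\to\infty$. The function $\rho=-\ell'$ is $1$-Lipschitz, with $\rho(1/2)\ge1/4$ and $\rho(u)\le e^{-u}$ for all $u$.*

Both the logistic loss $\log(1+e^{-u})$ and the squared hinge loss $\frac12(1-u)_+^2$ satisfy this assumption.

**Definition 1.** *An SGD-type method starts from $x_0=v_0=0$ and has parameters $\eta\in(0,1]$ and $\beta\in[0,0.99]$. Each epoch is an arbitrary ordered partition of the samples into batches. Let $g_t$ be the gradient at $x_{t-1}$ of the summed loss of the current batch, and let $v_t=\beta v_{t-1}+(1-\beta)g_t$. The method sets $x_t=x_{t-1}+p_t$ by one of two rules.*

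- *Momentum SGD: $p_t=-\eta v_t$.*
- *DRAG: $p_t$ minimizes $\langle\hat v_t,p\rangle+\frac12\langle p,H_tp\rangle$ subject to $\|p\|\le\eta\|\hat v_t\|$, over any subspace containing $\hat v_t=v_t/(1-\beta^t)$. Here $H_t=\operatorname{diag}(\sqrt{\hat u_t}+\nu)$, where $\hat u_t$ is Adam's bias-corrected second moment and $\nu\in[0,1]$.*

Gradient descent (GD) is the first rule with $\beta=0$ and one batch per epoch.

**Theorem 1.** *A polynomial-time algorithm maps every quantified Boolean formula $\Phi$ to rational samples with $\sum_j\|a_j\|^2\le1$, a rational test point $q$, and an integer $T$ written in binary, with the following properties. Let $\chi=1$ if $\Phi$ is true and $\chi=-1$ otherwise.*

*(a) For every loss satisfying Assumption 1 and every SGD-type method, the iterate $x$ after $\lceil T/\eta\rceil$ epochs satisfies $\chi\langle q,x\rangle\ge1$.*

*(b) For the squared hinge loss, every SGD-type method converges to a point $x_\infty$ with $f(x_\infty)=0$ and $\chi\langle q,x_\infty\rangle\ge1$.*

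*(c) If each feature is divided by its largest absolute value on the training set, then $q$ lies in $[-1,1]^n$, and some unit vector has margin $1$ on every sample.*

**Remark 1.** The proof is in Appendix C. Normalizing the features is a diagonal preconditioning, and by (c) it makes training easy. With stepsize $1/(mn)$, GD on the normalized data satisfies $f(x_t)\le f(u)+mn\|u\|^2/(2t)$ for every $u$. Take $u$ to be $\log(16m)$ times the vector in (c). Since $f(u)\le1/16$ and $\ell(0)\ge1/8$, the training error is zero after $O(mn\log^2m)$ steps.

**Definition 2.** *An instance of the prediction problem consists of rational samples with $\sum_j\|a_j\|^2\le1$, a rational point $q$, and a horizon $T$ in binary. The samples are separable, and GD with $\eta=1$ is promised to satisfy $|\langle q,x_T\rangle|\ge1$. The task is to find the sign of $\langle q,x_T\rangle$. A point $x$ is faithful if $\langle q,x\rangle$ has this sign. In the limit version, $x_\infty$ replaces $x_T$.*

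**Corollary 1.** *The prediction problem is PSPACE-complete for the logistic and squared hinge losses, and so is its limit version for the squared hinge loss. In each case the following hold, even if only instances with property (c) are considered.*

1. *If a polynomial-time algorithm always returns a faithful point, then P = PSPACE.*
2. *Let $\Psi$ be a rational-valued function of the instance and of $x$, computable in polynomial time. Suppose that, for some polynomial bound on the bit length of $x$, every minimizer of $\Psi$ among such points is faithful. Then P^NP = PSPACE.*
3. *If every instance has a faithful point with a polynomial-size certificate that can be checked in polynomial time, and only faithful points have certificates, then NP = PSPACE.*

**Remark 2.** Part 2 allows $\Psi$ to combine the training loss with any efficiently computable regularizer, which may depend on the data and on $T$. Part 3 covers descriptions by efficiently checkable KKT conditions.

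The scope of these results has limits. The horizon and the ratio of feature scales are exponential. The test score depends on weights that are exponentially small relative to $\|x\|$, so coarse Euclidean approximation is not excluded. We make no claim about average test error on natural distributions, or about the running time of Adam itself.

Theorem 1 concerns running times that are polylogarithmic in the conditioning. The next theorem addresses every polynomial speed-up.

**Theorem 2.** *Consider $f(x)=\frac12\sum_j(\mu_j-\langle a_j,x\rangle)_+^2$ with rational data and a given integer $\kappa$. Suppose that $f$ is $1$-smooth, that $\mathcal X=\{f=0\}$ is nonempty, and that $f(x)\ge\operatorname{dist}(x,\mathcal X)^2/\kappa$ for all $x$. Let $x_\infty$ be the limit of GD with stepsize $1$ from $0$.*

*Then $x_\infty$ can be computed to accuracy $2^{-p}$ in time $\kappa\cdot\mathrm{poly}(\mathrm{size},p)$. Unless SETH fails, there is no $\gamma>0$ for which an algorithm does this in time $\kappa^{1-\gamma}\,\mathrm{poly}(\mathrm{size},p)$.*

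**Remark 3.** The proof is in Appendix D. Linear programming finds some point of $\mathcal X$ in polynomial time. The entire factor $\kappa$ is therefore the cost of finding the point that GD selects.

## 5 CONCLUSION

Gradient methods on a smooth convex classification loss can perform arbitrary polynomial-space computations when the features are badly scaled. Under standard complexity assumptions, no optimizer can always remove the cost of this scaling while keeping the predictions of SGD. Guarantees of that kind must restrict the loss or the data, or accept a weaker notion of agreement. It remains open which natural data distributions permit them.

## REFERENCES

Anonymous. Dimension-reduced adaptive gradient method. Manuscript under double-blind review.

V. Chatziafratis, T. Roughgarden, and J. R. Wang. On the computational power of online gradient descent. *COLT*, 2019.

A. Dauber, M. Feder, T. Koren, and R. Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. *NeurIPS*, 2020.

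Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *SODA*, 2015.

J. Fearnley and R. Savani. The complexity of the simplex method. *STOC*, 2015.

S. Gunasekar, J. Lee, D. Soudry, and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.

R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.*, 62, 2001.

A. Kawamura. Lipschitz continuous ordinary differential equations are polynomial-space complete. *Computational Complexity*, 19, 2010.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.

M. A. Krasnosel'skii and A. V. Pokrovskii. *Systems with Hysteresis*. Springer, 1989.

N. Razin and N. Cohen. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.

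A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

D. Singh. The loss does not see the basis, but Adam does. arXiv:2608.05136, 2026.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

G. Vardi and O. Shamir. Implicit regularization in ReLU networks with the square loss. *COLT*, 2021.

S. Vaswani, R. Babanezhad, J. Gallego-Posada, A. Mishkin, S. Lacoste-Julien, and N. Le Roux. To each optimizer a norm, to each norm its generalization. arXiv:2006.06821, 2020.

R. Wang, S. Malladi, T. Wang, K. Lyu, and Z. Li. The marginal value of momentum for small learning rate SGD. *ICLR*, 2024.

A. C. Wilson, R. Roelofs, M. Stern, N. Srebro, and B. Recht. The marginal value of adaptive gradient methods in machine learning. *NeurIPS*, 2017.

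## A HOW THE MACHINE EVALUATES THE FORMULA

**Lemma 3.** *The machine has the following properties.*

1. *$G_j(c,\bar\xi(c))\ge0$ for all $j$ and all $c\ge0$. In particular $G_j(0,0)\ge0$.*
2. *$\bar\xi_i$ increases only while one of its lower bounds is tight, and decreases only while one of its upper bounds is tight.*
3. *Each $\bar\xi_i$ is $\Lambda$-Lipschitz. The coefficients of each $G_j$, including the constant, are integers whose absolute values sum to at most $\Lambda$.*
4. *For $c\ge1$, the number $\bar\xi_N(c)+y^\circ$ is the truth value of $\Phi$.*

*Proof.* We use the registers before their initial values are subtracted. Step 1 gives $r=2^k\min\{c,1\}$. All later registers are therefore functions of $r\in[0,2^k]$.

*Folding.* We show by downward induction that $\tau_l=\operatorname{dist}(r,2^{l+1}\mathbb Z)$. This holds for $l=k$. While $\tau_l$ rises from $0$ to $2^l$, we have $\pi_l=(\tau_l-2^{l-1})_+$. While it falls back, $\pi_l=\min\{\tau_l,2^{l-1}\}$. In both cases

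$$|\tau_l-2\pi_l|=\min\{\tau_l,2^l-\tau_l\}=\operatorname{dist}(r,2^l\mathbb Z).$$

So the two bounds on $\tau_{l-1}$ agree and give the claimed value.

*Digits.* We always have $\tau_l-\pi'_l\in[0,1]$. At an integer $r\ge1$, this difference is $1$ if $\tau_l$ rose on $[r-1,r]$ and $0$ if it fell. Hence $b_l(r)$ is the $l$-th binary digit of $r-1$.

*Gates.* For inputs in $[0,1]$, the bounds of an AND register do not cross and lie in $[0,1]$. For Boolean inputs they force the correct value.

*Memory.* The bounds on $w_l$ do not cross. Its lower bound is at most $1$ and its upper bound is at least $0$, so $w_l$ stays in $[0,1]$. The registers of steps 2 and 3 are $1$-Lipschitz in $r$. By induction, the inputs of a gate or memory register with index $i$ are $2^i$-Lipschitz in $r$, and the register itself is $2^{i+1}$-Lipschitz.

Let $r_0$ be an odd multiple of $2^l$. Then $w_l(r_0)=Y_l(r_0)$. On $[r_0,r_0+2^l]$ we have

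$$|Y_l(r)-Y_l(r_0)|\le 2^i(r-r_0)=2^i(2^l-\tau_l),$$

so $w_l$ does not move. Thus $w_l(r)=Y_l(r-2^l)$ at every positive multiple $r$ of $2^{l+1}$.

*Quantifiers.* We claim that at every positive multiple $r$ of $2^l$,

$$Y_l(r)=Q_{l-1}b_{l-1}\cdots Q_0b_0\ \varphi\big(b_0,\dots,b_{l-1},b_l(r),\dots,b_{k-1}(r)\big).$$

For $l=0$ this is step 4. If $r$ is a multiple of $2^{l+1}$, then $b_l(r-2^l)=0$ and $b_l(r)=1$, while the higher digits at these two times agree. Step 5 therefore proves the claim for $l+1$. Taking $l=k$ and $r=2^k$ gives property 4.

Since $k\le N$, every register is $2^{2N+1}$-Lipschitz in $c$. Hence (2) holds and does not alter the run. The coefficients are integers of size $2^{O(N)}$. Properties 1–3 follow. □

## B HOW GRADIENT FLOW FOLLOWS THE MACHINE

The data have bit size polynomial in $\log\Lambda$. We take $C_0$ so large that $\Lambda\ge\max\{4m,100\}$, and that each quantity of size $2^{\mathrm{poly}(\log\Lambda)}$ that we compare with $e^{\Lambda/2}$ is smaller than it.

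**Lemma 4.** *Suppose Assumption 1 holds. Let $x(t)$ solve $x'=-\nabla f(x)$, $x(0)=0$, for the data (3), and put $T_0=12\Lambda^3M_c$. Then $\chi\langle q,x(t)\rangle\ge7/4$ for all $t\in[T_0,e^{\Lambda/2}]$.*

*Proof.* All times below are at most $e^{\Lambda/2}$. With $F_j=\delta^{-2}\rho(u_j)\ge0$, the flow reads

$$\begin{aligned}
M_c\,c'&=\Lambda^{-2}\rho(c/\Lambda^2)+\delta^{-2}\rho(u_z)+\textstyle\sum_jF_j\,\partial_cG_j,\\
M_z\,z'&=\rho(u_z)+\textstyle\sum_jF_j\,\big(G_j(0,0)+s_{i(j)}\big),\\
M_i\,\xi_i'&=\textstyle\sum_jF_j\,\partial_{\xi_i}G_j.
\end{aligned}$$

Assumption 1 gives $\ell(u)\le e^{-u}$ and $\ell(u)\ge(1/2-u)/4$. Since $f(x(t))\le f(0)\le m$, all margins are at least $-4m$. Hence, at all times,

$$\hat G_j(c,z,\xi)+s_{i(j)}z\ge-\Lambda\delta^2. \tag{4}$$

**Step 1: the clock.** Let $\bar c$ solve $M_c\bar c'=\Lambda^{-2}\rho(\bar c/\Lambda^2)$ with $\bar c(0)=0$. Its speed is at most $1/(\Lambda^2M_c)$, and at least a quarter of this while $\bar c\le\Lambda^2/2$. Thus $\bar c(T_0)\ge3\Lambda$. From $\rho(u)\le e^{-u}$ we also get $\bar c(t)\le\Lambda^2\log(1+t)\le\Lambda^3$.

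The second equation gives $M_zz'\ge\rho(u_z)+\delta\sum_jF_j\ge0$. So the last two terms of the first equation have total absolute value at most $\delta^{-2}M_zz'$. As $\rho$ is nonincreasing, it follows that

$$|c-\bar c|\le\delta^{-2}(M_z/M_c)\,z=\delta^6z. \tag{5}$$

In particular, $|c-\bar c|\le\delta^5$ while $z\le4\Lambda$.

**Step 2: the initial phase.** Define $t_0<T_0$ by $\bar c(t_0)=\Lambda\delta^2$, and put $Z=z(t_0)$. The speed bound gives $t_0\ge M_z$. We claim that

$$1/4\le Z\le3\Lambda.$$

Suppose $z(M_z)<1/4$. Then $c\le\delta^8+\delta^6$ and $u_z\le1/2$ on $[0,M_z]$. This gives $M_zz'\ge1/4$ there, a contradiction.

For the upper bound, consider $t\le t_0$ for as long as $z\le4\Lambda$. Then $-\delta^5\le c\le2\Lambda\delta^2$. At the point $(c,\Lambda,0)$, the margins $u_z$ and $u_j$ are all at least $\Lambda-1$. Convexity of their total loss in $(z,\xi)$ gives

$$\frac{d}{dt}\,\frac12\Big[M_z(z-\Lambda)^2+\sum_iM_i\xi_i^2\Big]\le me^{1-\Lambda}.$$

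Hence $(z-\Lambda)^2\le\Lambda^2+1$, and the claim follows by continuity.

**Step 3: the computation.** For $t\ge t_0$ put

$$\Xi(t)=Z\,\bar\xi(\bar c(t)/Z),\qquad e=\xi-\Xi,\qquad \bar G_j=\hat G_j(\bar c,Z,\Xi).$$

Lemma 3 gives $\bar G_j\ge0$, and each $\Xi_i$ has total variation at most $\Lambda^4$. By (2) and (4),

$$|e_i(t_0)|\le s_iZ+4\Lambda^2\delta^2\le2s_iZ.$$

Consider an interval starting at $t_0$ on which

$$z\le(1+\delta)Z,\qquad |e_i|\le4s_iZ\quad\text{for all }i. \tag{6}$$

We show that these inequalities are then strict. By continuity, they hold up to time $e^{\Lambda/2}$.

Let $i=i(j)$ and set $s_0=\delta$. By (5) and (6),

$$\hat G_j(c,z,\xi)+s_iz=\bar G_j+\sigma_je_i+s_iZ+\theta_j,\qquad |\theta_j|\le4\Lambda s_{i-1}Z+\delta s_iZ\le s_iZ/4.$$

This has two consequences.

(i) If $\sigma_je_i\ge0$, then $u_j\ge\frac34\delta^{-2}s_iZ\ge\Lambda$. The sum of all such $F_j$ is at most $\lambda:=m\delta^{-2}e^{-\Lambda}$, and $\lambda e^{\Lambda/2}\le\delta^2$.

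(ii) If $\bar G_j=0$, then (4) gives $\sigma_je_i\ge-2s_iZ$.

Let $P_i=\sum_{i(j)=i}F_j/M_i$, and let $R_i$ be the contribution to $\xi_i'$ of the bounds of later registers. Then $|R_i|\le\Lambda\delta^8\sum_{l>i}P_l$. Every force of register $i$ that is not covered by (i) pushes $e_i$ towards zero. Therefore, almost everywhere,

$$|e_i|'\le-P_i+2\lambda+|\Xi_i'|+|R_i|.$$

Integration gives $\int P_i\le\Lambda^4+1+\int|R_i|$. Since $R_N=0$, downward induction on $i$ yields

$$\int P_i\le2\Lambda^4,\qquad \int|R_i|\le2\Lambda^6\delta^8\le\delta^2. \tag{7}$$

For $t\ge t_0$ we have $u_z\ge\Lambda$, so the integral of $\rho(u_z)$ is at most $\delta^2$. The equation for $z$ and (7) give

$$z-Z\le\delta^2+4\Lambda^6\delta^8<\delta Z.$$

Next suppose that $e_i>2s_iZ$. By (ii), no upper bound of register $i$ is tight in the ideal run. Hence $\Xi_i'\ge0$ by Lemma 3, and $e_i'\le\lambda+|R_i|$ by (i). The case $e_i<-2s_iZ$ is symmetric. It follows that

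$$|e_i|\le2s_iZ+2\delta^2\le3s_iZ.$$

This proves that (6) is strict.

Finally, for $t\ge T_0$ we have $\bar c/Z\ge1$. Property 4 of Lemma 3 gives

$$|\langle q,x(t)\rangle-8\chi Z|\le48s_NZ+8\delta Z\le Z.$$

Thus $\chi\langle q,x(t)\rangle\ge7Z\ge7/4$. □

## C PROOF OF THEOREM 1

We use the following standard facts. For a smooth convex function, the time-$h$ flow map $\mathcal F_h$ is nonexpansive, and $\|\nabla f\|$ does not increase along the flow. If $f$ is $1$-smooth, then $x\mapsto x-\nabla f(x)$ is also nonexpansive.

For the squared hinge loss on separable rational data, let $d(x)$ be the distance to $\{f=0\}$. Hoffman's bound (Hoffman, 1952; Schrijver, 1986, Chapter 10) gives

$$d(x)\le B\sqrt{f(x)}\quad\text{for all }x,\qquad B=2^{\mathrm{poly}(\mathrm{size})}. \tag{8}$$

By convexity, (8) implies $d(\mathcal F_hx)\le e^{-h/B^2}d(x)$. For GD with stepsize $1$ on a $1$-smooth $f$, it implies $(1+2/B^2)\,d(x_{t+1})^2\le d(x_t)^2$. In both cases, the distance from the current point to the limit is at most $2d$.

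The next lemma passes from the flow to the discrete methods.

**Lemma 5.** *There is an absolute constant $C$ with the following property. Suppose Assumption 1 holds, and let $B\ge100$ bound $m$ and $\sum_j\|a_j\|^2$. Let $0<\varepsilon\le B^{-C}$ and $h=\eta\varepsilon^2$. Run an SGD-type method on the samples $\varepsilon a_j$, and let $x_t$ denote $\varepsilon$ times its iterate. At the end of every epoch $e$ with $eh\le B$,*

$$\|x_t-\mathcal F_{eh}(0)\|\le B^C\sqrt\varepsilon,$$

*where the flow is that of the samples $a_j$. For the squared hinge loss under (8), this holds for every $e$, and $x_t$ converges to a zero of $f$.*

*Proof.* The notation $\lesssim$ hides a factor $B^{O(1)}$.

First consider a DRAG step, and write $H=\nu I+H^\circ$ with $H^\circ\succeq0$. We have

$$\langle\hat v,p\rangle+\frac\nu2\|p\|^2=\frac{\|p+\eta\hat v\|^2}{2\eta}-\frac\eta2\|\hat v\|^2-\frac{1/\eta-\nu}{2}\|p\|^2.$$

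Compare the optimal step with the feasible step $-\eta\hat v$, which has maximal norm. Since $\eta\nu\le1$, this gives $\|p+\eta\hat v\|\le\eta\sqrt{\eta\|H^\circ\|}\,\|\hat v\|$. Moreover, $\|H^\circ\|$ is at most the largest gradient norm seen so far.

From now on, $f,g_t,v_t$ refer to the samples $a_j$ and the rescaled iterates $x_t$, and $p_t=x_t-x_{t-1}$. Fix a finite number of epochs, and let $G$ be the largest $\|g_t\|$ in them. Both update rules satisfy

$$\|p_t\|\lesssim h\|v_t\|,\qquad \|p_t+hv_t\|\lesssim h\big(\beta^t+\sqrt{\varepsilon G}\big)\|v_t\|.$$

Put $y_t=x_t-h\beta v_t/(1-\beta)$. Then

$$y_t-y_{t-1}=-hg_t+(p_t+hv_t). \tag{9}$$

Let $y^{(e)}$ be its value at the end of epoch $e$, with $y^{(0)}=0$. Define

$$S=h\sum_t\|g_t\|,\qquad D=h\sum_e\sqrt{f(y^{(e-1)})},\qquad E=\sum_e\|y^{(e)}-\mathcal F_hy^{(e-1)}\|.$$

Since $h\sum_t\|v_t\|\le S$, the path length of $x_t$ is $\lesssim S$, and $G\lesssim1+S$. An epoch has at most $m$ steps. Hence $\sum_t\|x_{t-1}-y^{(e(t)-1)}\|\lesssim S$, where $e(t)$ is the epoch of step $t$.

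A nonnegative $1$-smooth loss satisfies $\rho^2\le2\ell$. So every batch gradient has norm $\lesssim\sqrt f$, and $\sqrt f$ has Lipschitz constant $\lesssim1$. It follows that $S\lesssim D+hS$, and hence $S\lesssim D$.

Now sum (9) over each epoch. The batch losses add up to $f$, and $\|\mathcal F_hy-y+h\nabla f(y)\|\lesssim h^2\sqrt{f(y)}$. We obtain

$$E\lesssim h(S+D+G)+\sqrt{\varepsilon G}\,S.$$

Nonexpansiveness gives $\|y^{(e)}-\mathcal F_{eh}(0)\|\le E$. If $eh\le B$ for all epochs considered, this implies $D\lesssim1+E$. Under (8), the same bound holds for any number of epochs. Indeed, we may sum

$$d(y^{(e)})\le \exp(-h/B^2)\,d(y^{(e-1)})+\|y^{(e)}-\mathcal F_hy^{(e-1)}\|$$

over $e$ and use $\sqrt f\lesssim d$.

With $W=1+S+D$, we have proved that $E\lesssim\sqrt\varepsilon\,W^{3/2}$ and

$$W\le B^{C_1}\big(1+\sqrt\varepsilon\,W^{3/2}\big)$$

for an absolute constant $C_1$. For large $C$, this excludes $W\in[2B^{C_1},4B^{C_1}]$. Initially $W=1$. It at most doubles in one epoch, because each new term of $S$ or $D$ is $\lesssim hW$. Thus $W<2B^{C_1}$ throughout, and $E\lesssim\sqrt\varepsilon$.

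Since $\|x_t-y_t\|\lesssim hG$, the stated estimate follows. Under (8), $S$ and $D$ remain bounded over the infinite run. The path therefore has finite length, and its limit has zero loss. □

**Proof of Theorem 1.** The data (3) are separable, since all margins are positive at $(c,z,\xi)=(1,1,\bar\xi(1))$. By (8), we can choose $T_1=2^{\mathrm{poly}(\log\Lambda)}$ with $T_0+1\le T_1\le e^{\Lambda/2}$ such that the squared hinge flow at time $T_1$ is within $1/(32\|q\|)$ of its limit $x(\infty)$.

Append a feature equal to $\vartheta>0$ in every training sample and to $0$ in $q$. This feature gives the separator in (c). The two nonzero entries of $q$ are smaller than corresponding entries of the samples $u_j$, because $\delta^{-2}\ge16$ and $\delta^{-2}s_1\ge8$. This proves (c).

Along the new flow, the values of $\rho$ sum to at most $\sqrt{2mf}\le2m$. So the new weight is at most $2m\vartheta t$, and it shifts each margin by at most $2m\vartheta^2t$. By monotonicity of the gradient, the other weights deviate from the old flow by at most $m\vartheta^2t^2\sum_j\|a_j\|$. Choose $\vartheta=2^{-\mathrm{poly}(\log\Lambda)}$ so that the two flows are within $1/(32\|q\|)$ on $[0,T_1]$.

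By Lemma 4, the new flow satisfies $\chi\langle q,x\rangle\ge3/2$ on $[T_0,T_0+1]$, for every admissible loss. For the squared hinge loss, $(x(\infty),0)$ is still a minimizer, so the distance to it cannot increase. The new limit therefore satisfies $\chi\langle q,x\rangle\ge7/4-3/32>3/2$.

Apply Lemma 5 to the enlarged data, with $B=2^{\mathrm{poly}(\log\Lambda)}\ge T_0+1$ large enough for (8). Choose a power of two $\varepsilon\le B^{-C}$, of polynomial bit length, with $B^C\sqrt\varepsilon\,\|q\|\le1/2$ and $\varepsilon^2B\le1$. Output the samples $\varepsilon a_j$, the test point $\varepsilon q$, and $T=T_0/\varepsilon^2$.

After $\lceil T/\eta\rceil$ epochs, the corresponding flow time lies in $[T_0,T_0+1]$. Lemma 5 now gives (a) and (b). The common factor $\varepsilon$ does not affect (c). All parameters are computable in polynomial time and are independent of the loss and the method. □

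**Proof of Corollary 1.** Deciding quantified Boolean formulas is PSPACE-complete (Stockmeyer & Meyer, 1973), so Theorem 1 gives hardness.

For membership, simulate GD with error at most $1/(4T\|q\|)$ per step. The errors at most add up, by nonexpansiveness, and polynomially many bits suffice. In the limit version, (8) allows us to stop after $2^{\mathrm{poly}(\mathrm{size})}$ steps.

Part 1 is immediate. For part 2, binary search with an NP oracle finds the minimum of $\Psi$ and then a minimizer, whose prediction decides $\Phi$. For part 3, guess a point and its certificate, and check that $\langle q,x\rangle>0$. □

## D PROOF OF THEOREM 2

*Proof.* The upper bound follows from the linear convergence of GD stated after (8), with $B^2=\kappa$, and from the same rounding argument.

SETH (Impagliazzo & Paturi, 2001) implies that satisfiability of CNF formulas with $k$ variables and $m$ clauses cannot be decided in time $2^{(1-\gamma)k}\mathrm{poly}(k,m)$ for any $\gamma>0$. We reduce this problem to an instance with $\kappa=O(2^kk^2m)$. Assume that no variable occurs twice in a clause.

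**The signals.** For $r\in[0,2^k]$, put $\tau_k=r$. For $l=k,\dots,1$ and each clause $C$, define

$$\tau_{l-1}=\min\{\tau_l,2^l-\tau_l\},\qquad b_l=(\tau_l-2^{l-1}+\tfrac12)_+-(\tau_l-2^{l-1}-\tfrac12)_+,$$

$$y_C=\Big(1-\sum_{\alpha\in C}\alpha\Big)_+,\qquad U=1-\sum_Cy_C.$$

Here each literal $\alpha$ is $b_l$ or $1-b_l$.

At a half-integer $r$, we have $\tau_0=1/2$, and each $b_l$ is Boolean and determines $\tau_l$ from $\tau_{l-1}$. The $2^k$ half-integers therefore produce all assignments. If the formula is satisfiable, then $U=1$ at one of them. Since $U$ is $km$-Lipschitz, $U\ge7/8$ on an interval of length $1/(4km)$.

If the formula is unsatisfiable, then $U\le0$ everywhere. To see this, note that $b_l$ is fractional only when $r$ is at distance less than $1/2$ from an odd multiple of $2^{l-1}$. So at most one variable is fractional at a time. Each $y_C$ is affine along an edge of the Boolean cube, and $\sum_Cy_C\ge1$ at both ends of the edge.

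**The loss.** Let $\xi_0$ represent $r$. Let $\xi_1,\dots,\xi_{N-1}$ represent the quantities $-\tau_{l-1}$, the two positive parts in each $b_l$, and the $y_C$. Each of these is $\max\{A_i,B_i\}$ for affine functions $A_i,B_i$ of earlier variables. Let $\xi^*$ be their values at $r=2^k$, and name the functions so that $A_i(\xi^*)\ge B_i(\xi^*)$. Regard $U$ as an affine function of $\xi$, and put

$$\phi_0=\tfrac{\omega^2}2(\xi_0-2^k)^2,\qquad \phi_i=\tfrac12(\xi_i-A_i)^2+\tfrac12(2B_i-A_i-\xi_i)_+^2,\qquad \phi_N=\tfrac12(U-\xi_N)_+^2.$$

For $0<i<N$, the function $\phi_i$ has curvature between $1$ and $2$ in $\xi_i$, and it is minimized at $\xi_i=\max\{A_i,B_i\}$.

Let $\xi^0$ consist of the values at $r=0$, with $\xi_N^0=0$. Define the weights and the loss by

$$x_i=\theta^i(\xi_i-\xi_i^0),\qquad f=\frac14\sum_{i=0}^N\theta^{2i}\phi_i.$$

Choose a power of two $\omega$ so that $v=\omega^22^k$ is within a factor of four of $c_0/(k^2m)$, where $c_0$ is a small absolute constant. Then take $\theta=2^{-\mathrm{poly}(k,m)}$ sufficiently small. A square is a sum of two squared hinges, so $f$ has the required form. Its curvature is at most $1/2+\theta\,\mathrm{poly}(k,m)\le1$.

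**The condition number.** Given $x$, let $\tilde x$ correspond to $\tilde\xi_i=\xi_i^*$ for $i<N$ and $\tilde\xi_N=\max\{\xi_N,U(\xi^*)\}$. Then $f(\tilde x)=0$. Put

$$\Delta_0=|\xi_0-2^k|,\qquad \Delta_i=\theta^i|\xi_i-\max\{A_i,B_i\}|,\qquad \Delta_N=\theta^N(U-\xi_N)_+.$$

We have $|x_i-\tilde x_i|\le\Delta_i+\theta\,\mathrm{poly}(k,m)\|x-\tilde x\|$, and so $\|x-\tilde x\|\le2\|\Delta\|$. Also $f(x)\ge\omega^2\|\Delta\|^2/8$. We may therefore take $\kappa=32/\omega^2=O(2^kk^2m)$.

**The run.** One GD step changes $\xi_i$ by $-\frac14\partial_{\xi_i}\phi_i$, plus a contribution from the later $\phi_l$. Compare the run with the exact signals at $r_t=2^k(1-(1-\omega^2/4)^t)$. This sequence advances by at most $v$ per step.

Suppose that, up to the current step, the errors in $\xi_0,\dots,\xi_{N-1}$ are at most $1$ and $\xi_N\in[0,2]$. Then the contribution from the later $\phi_l$ is at most $\theta^22^k\mathrm{poly}(k,m)\le\omega^2v/4$. Consequently the error in $\xi_0$ is at most $v$.

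For $0<i<N$, the main term moves $\xi_i$ a fraction between $1/4$ and $1/2$ of the way to $\max\{A_i,B_i\}$. Suppose the exact signal is $L_i$-Lipschitz in $r$. Then the error in $\xi_i$ is at most the largest previous error in $\max\{A_i,B_i\}$, plus $4(L_i+1)v$.

Each folding map is $1$-Lipschitz. The errors are therefore $O(kv)$ in all $\tau_l$ and $b_l$, $O(k^2v)$ in each $y_C$, and $O(k^2mv)$ in $U$. For small $c_0$, all of them are at most $1/16$. The last variable follows exactly

$$\xi_N\leftarrow\xi_N+\tfrac14(U-\xi_N)_+,$$

so it remains in $[0,2]$. By induction, these bounds hold at every step.

If the formula is unsatisfiable, then $\xi_N\le1/16$ forever. If it is satisfiable, then for small $c_0$ the run has $U\ge13/16$ during at least ten steps. From then on $\xi_N>1/2$. Computing $x_\infty$ to accuracy $\theta^N/8$, which requires polynomially many bits, therefore decides satisfiability. A running time of $\kappa^{1-\gamma}\mathrm{poly}(\mathrm{size},p)$ would contradict SETH. □
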